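\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm{F}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Minimax Error Bounds for Compound Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately a covariance matrix $0\prec\Theta\preceq I$ can be recovered in the spectral norm from $W=\frac1nXBX^T$. Here $X$ is a $p\times n$ matrix, $p\ge2$, with independent $\mathcal N(0,\Theta)$ columns, and $B$ is a known matrix of trace $n$. For every symmetric $B$ we prove that the minimax error has order $\min\{1,\rho\}$, where $\rho=(\sqrt p\fro B+p\norm B)/n$, and that the best scalar multiple of $W$ is minimax up to a factor $1+O(\rho^{1/3})$. Symmetry cannot be dropped. If $B$ is positive semidefinite with eigenvalues of even multiplicity, then after a suitable, arbitrarily small skew-symmetric perturbation of $B$ an explicit nonlinear estimator has error $O(\sqrt p\fro B/n)$. For positive semidefinite $B$ we also prove a lower bound that holds under every skew-symmetric perturbation.
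\end{abstract}

\section{Introduction}
The sample covariance of independent Gaussian vectors follows the Wishart law. If the vectors are weighted, correlated or paired with a lag before their products are summed, one obtains the larger family introduced by Speicher \cite{speicher}.

\begin{definition}[Compound Wishart matrix]
Let the $p\times n$ matrix $X$ have independent $\mathcal N(0,\Theta)$ columns, $\Theta\succ0$, and let $B\in\mathbb R^{n\times n}$. The compound Wishart matrix with scale $\Theta$ and shape $B$ is
\[
W=\frac1nXBX^T .
\]
\end{definition}
\begin{rem}
We have $\E W=\frac{\Tr B}{n}\Theta$. If $AA^T=\Theta$, then $W$ is distributed as $AZA^T$, where $Z=\frac1nYBY^T$ and $Y$ is a $p\times n$ standard Gaussian matrix. The letters $Y,Z$ keep this meaning throughout.
\end{rem}

Soloveychik \cite{sol} asked how precisely $W$ approximates its mean, and how many samples are needed to estimate that mean. Motivated by a skew-symmetric example, he allowed arbitrary shapes. For $\Tr B=n$ the bound stated in \cite{sol} would give
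\begin{equation}\label{eq:claimed}
\E\norm{W-\Theta}\le C\ln^2(2p)\,\frac{\sqrt p\,\fro B}{n}\,\norm\Theta .
\end{equation}
Paulin, Mackey and Tropp \cite{pmt} treated bounded entries. Cui, Zhang and Liu proved, first for symmetric $B$ \cite{czl} and then for all $B$ \cite{zcl}, that
\begin{equation}\label{eq:known}
\E\norm{W-\E W}\le C\rho\norm\Theta,\qquad \rho=\rho(B)=\frac{\sqrt p\,\fro B+p\norm B}{n}.
\end{equation}
The second term of $\rho$ is needed, and \eqref{eq:claimed} fails in general (Example \ref{ex:spike}). The term is lost in \cite{sol} when a tail estimate derived for $u\ge3\sqrt p$ is integrated from $u=0$.

These results concern one estimator, $W$ itself. For $B=I$ its error is known up to constants \cite{kl} and to first order \cite{han}, and minimax lower bounds in the spectral norm are available \cite{czz,lounici,mvs}. For other shapes it is conceivable that a nonlinear function of $W$ does much better. The term $p\norm B/n$ may come from a single outlying eigenvalue, and nonlinear shrinkage is used with correlated samples under the Frobenius loss \cite{bj}. We know of no earlier minimax lower bound in the spectral norm for a general prescribed shape.

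We study how far \eqref{eq:known} can be improved when every function of $W$ is allowed. There are two cases.
\begin{itemize}
\item \textbf{Symmetric shapes.} For each symmetric $B$ of trace $n$ and each $p\ge2$, the optimal error has order $\min\{1,\rho\}$. As $\rho\to0$, no estimator improves even the leading constant of the best multiple of $W$. In particular, \eqref{eq:claimed} cannot be rescued by changing the estimator.
\item \textbf{Non-symmetric shapes.} The skew-symmetric part of $W$ has mean zero, yet it can change the optimal rate and the order of the sample complexity. For a family of shapes built from the skew-symmetric matrix in \cite{sol}, a nonlinear estimator attains the rate $\sqrt p\fro B/n$ of \eqref{eq:claimed}, with no logarithms. When the symmetric part of $B$ is positive semidefinite, we also limit the gain that any skew-symmetric part can bring.
\end{itemize}

Section \ref{sec:main} states the results and gives examples. Section \ref{sec:prelim} develops the tools, and Section \ref{sec:proofs} contains the proofs.

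\subsection*{Notations}
The spectral and Frobenius norms are $\norm\cdot$ and $\fro\cdot$. For vectors, $(x,y)$ is the scalar product and $|x|$ the length. We write $\bar M$ for the entrywise conjugate, $M^*=\bar M^T$, $|M|=(M^*M)^{1/2}$, and $\circ$ for the entrywise product. The total variation distance between laws is $\TV$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Problem Formulation and the Main Results}\label{sec:main}
We keep the trace normalization of \cite{sol}, under which $\E W=\Theta$.
\begin{assm}\label{assm}
Throughout, $p\ge2$ and $\Tr B=n$.
\end{assm}
\begin{definition}[Minimax error]
The minimax error of the shape $B$, and the error of the best multiple of $W$, are
\[
\R(B)=\inf_{\widehat\Theta}\ \sup_{0\prec\Theta\preceq I}\E\norm{\widehat\Theta(W)-\Theta},
\qquad
\Delta(B)=\min_{a\in\mathbb R}\E\norm{aZ-I}.
\]
The infimum runs over all measurable functions of $W$, which may depend on $B$.
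\end{definition}
Since $\norm{aW-\Theta}\le\norm\Theta\norm{aZ-I}$, the bound \eqref{eq:known} gives $\R(B)\le\Delta(B)\le\min\{1,C\rho\}$.

For a positive semidefinite $S$ with eigenvalues $s_1\ge\dots\ge s_n$, put
\[
\tau_k=\sum_{j>k}s_j,\qquad \phi_k=\Big(\sum_{j>k}s_j^2\Big)^{1/2},\qquad
\eta_k=\sqrt{\frac kp}+\frac{\sqrt p\,\phi_k}{\tau_k},
\]
with $\eta_k=\infty$ if $\tau_k=0$. If $\Tr S=n$, then $\eta_0=\sqrt p\fro S/n$. Our estimator uses the following operation.

\begin{definition}[Matrix minimum]
Write two positive definite Hermitian matrices as $H_1=LD_1L^*$ and $H_2=LD_2L^*$, with $L$ invertible and $D_1,D_2$ diagonal. Set
\[
H_1\wedge H_2=L\min(D_1,D_2)L^* .
\]
\end{definition}
With $M=(H_1+H_2)/2$ and $N=(H_1-H_2)/2$, this equals $M-M^{1/2}|M^{-1/2}NM^{-1/2}|M^{1/2}$, so it does not depend on $L$. The operation is symmetric and commutes with congruences and with conjugation. In particular, $H\wedge\bar H$ is real. The same operation is used in data fusion \cite{sijs}. A related idea, combining sample covariances by their harmonic mean, is studied in \cite{lll}.

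\subsection*{Main results}
\begin{theorem}[Symmetric shapes]\label{th:sym}
Under Assumption \ref{assm}, every symmetric $B$ satisfies
\begin{align}
c\min\{1,\rho\}&\le\R(B)\le C\min\{1,\rho\},\label{eq:order}\\
(1-C\rho^{1/3})\,\Delta(B)&\le\R(B)\le\Delta(B).\label{eq:sharp}
\end{align}
The lower bounds remain true if $\Theta$ is restricted to $\frac12I\preceq\Theta\preceq I$.
\end{theorem}
Thus, for a sequence of symmetric shapes $B_n$ and any dimensions $p(n)\ge2$, uniformly consistent estimation is possible exactly when $\rho(B_n)\to0$. Access to the individual correlated samples does not help if only the spectrum of their correlation is known.

\begin{corollary}\label{cor}
Let $B\succeq0$. Suppose we observe the $p\times n$ matrix $X(OBO^T)^{1/2}$, where the orthogonal matrix $O$ is unknown. Then the minimax error over all $O$ and all $0\prec\Theta\preceq I$ equals $\R(B)$.
\end{corollary}

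For even $n$ let $J=\left(\begin{smallmatrix}0&I_{n/2}\\-I_{n/2}&0\end{smallmatrix}\right)$, the matrix that motivated \cite{sol}. Conjugating $B$ by an orthogonal matrix does not change the law of $W$. Up to such conjugation, the symmetric matrices commuting with $J$ are those whose eigenvalues have even multiplicity.

\begin{theorem}[A skew-symmetric part can help]\label{th:skew}
Let $p\ge2$, let $S\succeq0$ commute with $J$, $\Tr S=n$, and let $B=S+\varepsilon SJ$ with any real $\varepsilon\ne0$. Put
\[
H=\frac{W+W^T}{2}+\mathrm i\,\frac{W-W^T}{2\varepsilon}.
\]
If $k\ge0$ is even and $\eta_k\le1/2$, then $H\succ0$ almost surely, and $\widehat\Theta=\frac n{\tau_k}(H\wedge\bar H)$ satisfies, for every $\Theta\succ0$,
\begin{equation}\label{eq:rel}
\E\min\big\{1,\norm{\Theta^{-1/2}\widehat\Theta\,\Theta^{-1/2}-I}\big\}\le C\eta_k .
\end{equation}
Moreover, with no restriction on the $\eta_k$,
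\begin{equation}\label{eq:skewrisk}
\R(B)\le C\min_{k\text{ even}}\eta_k\le C\,\frac{\sqrt p\,\fro B}{n}.
\end{equation}
\end{theorem}

\begin{theorem}[Arbitrary skew-symmetric part]\label{th:all}
Let $p\ge2$ and $B=S+K$, where $S\succeq0$, $\Tr S=n$ and $K^T=-K$. Then
\[
\R(B)\ge c\min\Big\{1,\frac{\sqrt p\,\phi_{4p}}{n}\Big\}.
\]
\end{theorem}

Theorems \ref{th:skew} and \ref{th:all} match whenever $\phi_{4p}$ is comparable to $\fro S$. Also, $\R(S+K)\le\R(S)$, since $W$ can be symmetrized. Hence, if $\fro S^2\ge8p\norm S^2$, then $\R(S+K)$ has order $\min\{1,\sqrt p\fro S/n\}$ for every skew-symmetric $K$. We do not determine the order of $\R(B)$ for all non-symmetric shapes.

\begin{example}[One large weight]\label{ex:spike}
Let $B$ be diagonal, with one entry $b>0$ and all others equal to $(n-b)/(n-1)$. For $n=p^2$ and $b=p$, the right side of \eqref{eq:claimed} is $O(p^{-1/2}\ln^2p)$ when $\norm\Theta\le1$, whereas $\R(B)\ge c$ by \eqref{eq:order}.

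Now let $p\to\infty$ with $\gamma=pb/n\to0$ and $\sqrt{p/n}=o(\gamma)$. Then $\rho\sim\gamma$, and $\E\norm{Z-I-\gamma vv^T}=o(\gamma)$, where $v$ is the direction of the heavily weighted column of $Y$. The worst-case error of $W$ is asymptotic to $\gamma$, and \eqref{eq:sharp} gives $\R(B)\sim\gamma/2$. So the error caused by one outlier can be halved by rescaling, and no estimator does better.
\end{example}

\begin{example}[Power-law spectrum]
Fix $0<\alpha<1/2$ and let $n\ge8p$ be even. Take $S=\diag(D,D)$ of trace $n$, where $D$ is diagonal and $D_{jj}$ is proportional to $j^{-\alpha}$. Up to factors depending on $\alpha$, we have $\norm S\asymp n^\alpha$ and $\phi_{4p}\asymp\fro S\asymp\sqrt n$. The three theorems give, uniformly in $\varepsilon\neq0$,
\[
\R(S)\asymp\min\Big\{1,\sqrt{\frac pn}+\frac{p}{n^{1-\alpha}}\Big\},
\qquad
\R(S+\varepsilon SJ)\asymp\sqrt{\frac pn}.
\]
The condition for consistent estimation is $n\gg p^{1/(1-\alpha)}$ in the first case and $n\gg p$ in the second.
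\end{example}

\section{Preliminaries}\label{sec:prelim}
\subsection{Proof outline}
For symmetric $B$ we draw $\Theta=AA^T$ from a rotation invariant prior, so that the observation becomes $A\Lambda A^T$, where $\Lambda$ is the spectrum of $Z$. The observation is unchanged when $A$ is multiplied on the right by a matrix preserving the quadratic form $\Lambda$. Integration by parts along this group constrains every estimator and requires no formula for the density of $W$. The argument is in the spirit of the van Trees inequality \cite{gl}, and the use of group invariance in covariance estimation goes back to \cite{js}.

In Theorem \ref{th:skew}, the matrices $H$ and $\bar H$ both estimate $\Theta$. Their large errors are positive and lie in nearly orthogonal directions, so the minimum removes them. General perturbation bounds for the matrix absolute value lose a logarithm \cite{kato}, and we prove a bound adapted to this situation. Theorem \ref{th:all} uses Assouad's lemma.

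\subsection{Concentration and anti-concentration}
\begin{lemma}[{\cite[Theorem 1]{zcl}}]\label{lem:conc}
For $M\in\mathbb R^{n\times n}$ and $x\ge0$, with probability at least $1-2e^{-x}$,
\[
\norm{YMY^T-(\Tr M)I}\le C\big(\sqrt{p+x}\,\fro M+(p+x)\norm M\big).
\]
\end{lemma}
Integrating this bound for $M=B$ and for $M=BB^T$ gives
\begin{equation}\label{eq:moments}
\E\norm{Z-I}^2\le C\rho^2,\qquad \E\norm{YB}^2\le Cn^2\rho^2/p .
\end{equation}

\begin{lemma}[\cite{mm}]\label{lem:haar}
Let $Q$ be a Haar unitary $p\times p$ matrix, and let the real function $f$ be $\gamma$-Lipschitz in the Frobenius norm. Then $\P(|f(Q)-\E f(Q)|\ge t)\le2\exp(-cpt^2/\gamma^2)$ for $t\geq0$.
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $f,\tilde f$ be polynomials in a standard Gaussian vector of any dimension.
\begin{enumerate}
\item[(a)] \cite{cw} If $f\ge0$ is nonzero and $\deg f\le4$, then $\P(f\le t\,\E f)\le Ct^{1/4}$ for $t>0$.
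\item[(b)] \cite{kosov} If $\deg f\le2$ and $f$ has standard deviation $\sigma>0$, then $\TV(f,f+s)\le C(|s|/\sigma)^{1/2}$ for $s\in\mathbb R$.
\item[(c)] If $f$ is as in (b) and $\deg\tilde f\le2$, then $\TV(f,\tilde f)\le C(\norm{f-\tilde f}_{L^2}/\sigma)^{1/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We derive (c) from (b) by the usual smoothing. Assume $\sigma=1$ and $t=\norm{f-\tilde f}_{L^2}\le1/2$, so that $\tilde f$ has standard deviation at least $1/2$. Adding an independent $\mathcal N(0,s^2)$ variable moves each law by at most $C\sqrt s$. The two smoothed laws are within $t/s$ of each other. Take $s=t^{2/3}$.
\end{proof}

\subsection{A prior and an integration by parts}
\begin{lemma}\label{lem:prior}
For $0<\delta\le1/2$ there are a random $A\in GL_p(\mathbb R)$ and a symmetric matrix $\Sigma=\Sigma(A)$ with the following properties. We have $(1-\delta)I\preceq AA^T\preceq I$, and $AO$ has the law of $A$ for every orthogonal $O$. For every $\xi\in\mathbb R^{p\times p}$ and every locally bounded measurable $f$ on $GL_p(\mathbb R)$,
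\begin{gather}
\frac{d}{ds}\Big|_{s=0}\E f(Ae^{s\xi})=\E\big[f(A)\Tr(\xi\Sigma)\big],\label{eq:ibp}\\
\E\big[\Tr(\xi\Sigma)\big]^2\le400\,p\,\delta^{-2}\fro\xi^2 .\label{eq:fisher}
\end{gather}
\end{lemma}
\begin{proof}
Put $m=4p$, $G_+=A^TA$ and $G_-=(1-\delta)G_+^{-1}$. With respect to the Haar measure of $GL_p(\mathbb R)$, let $A$ have the density
\[
\pi(A)\propto\det(I-G_+)^m\det(I-G_-)^m\,\mathbf 1\{G_+\prec I,\ G_-\prec I\}.
\]
This density is $C^2$, compactly supported and invariant under $A\mapsto AO$. Its support gives the stated bounds on $AA^T$.

Let $\partial$ denote differentiation along $s\mapsto Ae^{s\xi}$, and put $R_\pm=G_\pm(I-G_\pm)^{-1}$. From $\partial G_+=\xi^TG_++G_+\xi$ and $\partial G_-=-(G_-\xi^T+\xi G_-)$ we get
\[
\partial\ln\pi=-\Tr(\xi\Sigma),\qquad \Sigma=2m(R_+-R_-).
\]
Invariance of the Haar measure gives $\E f(Ae^{s\xi})=\int f(A)\pi(Ae^{-s\xi})$, and \eqref{eq:ibp} follows.

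It suffices to prove \eqref{eq:fisher} for symmetric $\xi$. In that case $\partial R_\pm=\pm[(I+R_\pm)\xi R_\pm+R_\pm\xi(I+R_\pm)]$. By rotation invariance, $\E\sum_\pm(I+R_\pm)^2=qI$ for a scalar $q$, which is finite because $\pi\norm{R_\pm}^2$ is bounded. The identity $\int\partial^2\pi=0$ yields
\begin{equation}\label{eq:q}
\E[\Tr(\xi\Sigma)]^2=4m\sum_\pm\E\Tr\big(\xi(I+R_\pm)\xi R_\pm\big)
\le4m\sum_\pm\E\Tr\big(\xi^2(I+R_\pm)^2\big)=4mq\fro\xi^2 .
\end{equation}
Summing over an orthonormal basis of the symmetric matrices gives $\E\fro\Sigma^2\le4mqp^2$, that is, $\frac1p\E\fro{R_+-R_-}^2\le q/4$.

Since $G_+G_-=(1-\delta)I$, on each common eigenvector one of $G_\pm$ is at most $1-\delta/2$. The corresponding eigenvalues $r_\pm$ of $R_\pm$ therefore satisfy $\min_\pm(1+r_\pm)\le2/\delta$, and so
\[
(1+r_+)^2+(1+r_-)^2\le12\delta^{-2}+2(r_+-r_-)^2 .
\]
Averaging gives $q\le12\delta^{-2}+q/2$. Hence $q\le24\delta^{-2}$, and \eqref{eq:q} implies \eqref{eq:fisher}.
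\end{proof}

\begin{lemma}\label{lem:identity}
Let $A$ be as in Lemma \ref{lem:prior}, and let $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$ be deterministic. Let $U$ be a locally bounded measurable map of the symmetric matrices to themselves. Put
\[
V=V(A)=A^{-1}U(A\Lambda A^T)A^{-T},\qquad v_i=\E V_{ii}.
\]
Then there are numbers $\gamma_{ij}\ge0$ such that, for all $i,j$ and all $a\in\mathbb R$,
\[
|\lambda_jv_i-\lambda_iv_j|=|\lambda_i-\lambda_j|\,\gamma_{ij},\qquad
\frac1p\sum_{j=1}^p\gamma_{ij}\le\frac{20}\delta\big(\E\norm{V-aI}^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
For $i\ne j$ take $\xi=\lambda_ie_ie_j^T-\lambda_je_je_i^T$. Then $\xi\Lambda+\Lambda\xi^T=0$, so $e^{s\xi}\Lambda e^{s\xi^T}=\Lambda$ and $V(Ae^{s\xi})=e^{-s\xi}V(A)e^{-s\xi^T}$. Formula \eqref{eq:ibp} with $f=V_{ij}$ reads
\[
\lambda_jv_i-\lambda_iv_j=(\lambda_i-\lambda_j)\,\E[V_{ij}\Sigma_{ij}].
\]
Set $\gamma_{ij}=|\E V_{ij}\Sigma_{ij}|$ and $\gamma_{ii}=0$. We have $\sum_{j\ne i}V_{ij}^2\le\norm{V-aI}^2$, and $\sum_j\E\Sigma_{ij}^2\le400p^2\delta^{-2}$ by \eqref{eq:fisher}. The Cauchy--Schwarz inequality completes the proof.
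\end{proof}

\subsection{Perturbation of the matrix minimum}
Let $H_1,H_2\succ0$ be Hermitian and $F_a=I-H_a^{-1}$, $a=1,2$. Let $(\lambda_i,u_i)$ and $(\mu_j,w_j)$ be the eigenvalues and orthonormal eigenvectors of $F_1$ and $F_2$. All these eigenvalues are below $1$. Let $\nu\ge0$ be the least number such that they are all at least $-\nu$. Define
\[
T_{ij}=t_{ij}\,u_i^*w_j,\qquad
t_{ij}=\begin{cases}\dfrac{\lambda_i\mu_j}{\lambda_i+\mu_j-\lambda_i\mu_j},&\max(\lambda_i,\mu_j)>2\nu,\\[2mm]0,&\text{otherwise.}\end{cases}
\]
In the first case the denominator is at least $\frac12\max(\lambda_i,\mu_j)$. Therefore
\begin{equation}\label{eq:tij}
|t_{ij}|\le2\min(|\lambda_i|,|\mu_j|).
\end{equation}

\begin{lemma}\label{lem:min}
We have $\min\{1,\norm{H_1\wedge H_2-I}\}\le100(\nu+\norm T)$.
\end{lemma}
\begin{proof}
Put $\Psi=H_1\wedge H_2$. It suffices to show $\norm{\Psi-I}\le100\omega$ for every $\omega>0$ with $\nu+\norm T\le\omega\le1/100$.

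Normalize the simultaneous diagonalization so that $D_1^{-1}+D_2^{-1}=I$. Then $(LL^*)^{-1}=H_1^{-1}+H_2^{-1}\preceq4I$, so $\norm{L^{-1}}\le2$. Let $\Pi_a$ be the spectral projection of $F_a$ for the interval $(1/2,1)$. When $\lambda_i,\mu_j>1/2$ we have $u_i^*w_j=(\lambda_i^{-1}+\mu_j^{-1}-1)T_{ij}$. Hence $\norm{\Pi_1\Pi_2}\le3\omega$, and $\norm{\Pi_1+\Pi_2}\le1+\norm{\Pi_1\Pi_2}\le3/2$. Since $H_a^{-1}\succeq\frac12(I-\Pi_a)$, we obtain $H_1^{-1}+H_2^{-1}\succeq\frac14I$, so $\norm L\le2$.

Split $L=[L_1,L_2]$, where $L_1$ consists of the columns on which $D_1\le D_2$. The relations $H_a^{-1}L=(L^*)^{-1}D_a^{-1}$ give
\begin{equation}\label{eq:split}
(I-\Psi^{-1})L=[F_1L_1,\ F_2L_2],\qquad H_2^{-1}L_1=H_1^{-1}L_1E,
\end{equation}
where $E$ is diagonal and $0\prec E\preceq I$.

We bound $x=\norm{F_1L_1}$. For each $i$ with $\lambda_i>2\omega$, put $\alpha_i=1-\lambda_i$ and
\[
r_i^*=\lambda_iu_i^*F_2(I-\alpha_iH_2^{-1})^{-1}=\sum_jT_{ij}w_j^* .
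\]
The matrix $R$ with these rows has norm at most $\omega$. Let $\ell$ be a column of $L_1$, and let $\theta$ be the corresponding entry of $E$. By \eqref{eq:split},
\[
u_i^*F_2\ell=(1-\alpha_i\theta)\,u_i^*\ell,\qquad
(I-\alpha_iH_2^{-1})\ell=(1-\alpha_i\theta)\ell+\alpha_i\theta F_1\ell .
\]
Applying $r_i^*$ to the second identity and using the first, we get
\[
u_i^*F_1\ell=\lambda_iu_i^*\ell=r_i^*\ell+\frac{\alpha_i\theta}{1-\alpha_i\theta}\,r_i^*F_1\ell .
\]
Thus the rows $u_i^*F_1L_1$ with $\lambda_i>2\omega$ form the matrix
\[
RL_1+\sum_{q\ge1}\diag(\alpha_i)^q\,RF_1L_1E^q .
\]
Since $0<\alpha_i<1-2\omega$, its norm is at most $2\omega+x/2$. The remaining rows have $|\lambda_i|\le2\omega$ and form a matrix of norm at most $4\omega$. Hence $x\le12\omega$.

By symmetry, $\norm{F_2L_2}\le12\omega$. Now \eqref{eq:split} gives $\norm{I-\Psi^{-1}}\le48\omega$, and so $\norm{\Psi-I}\le100\omega$.
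\end{proof}

\section{Proof of Theorems \ref{th:sym}, \ref{th:skew} and \ref{th:all}}\label{sec:proofs}
\subsection{Symmetric shapes: the order of the error}
Only the lower bounds in Theorem \ref{th:sym} remain to be proved. Fix an estimator $\widehat\Theta$. We may assume that it is symmetric, since symmetrizing does not increase the loss. Draw $A$ from Lemma \ref{lem:prior}, independently of $Z$, and set $\Theta=AA^T$, $W=AZA^T$.

Let $\Lambda$ be the diagonal matrix of eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $Z$. Then $Z$ is distributed as $O\Lambda O^T$, with $O$ Haar orthogonal and independent of $\Lambda$. Absorbing $O$ into $A$, we may take
\begin{equation}\label{eq:bayes}
\Theta=AA^T,\qquad W=A\Lambda A^T,\qquad A\text{ independent of }\Lambda .
\end{equation}
It suffices to bound the expected loss in this model from below.

Take $\delta=1/2$ and condition on $\Lambda$, which is almost surely nonzero. Put $w=(\lambda_1-\lambda_p)/\norm\Lambda\le2$. We claim that
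\begin{equation}\label{eq:cond}
\E\big[\norm{\widehat\Theta-\Theta}\,\big|\,\Lambda\big]\ge cw .
\end{equation}
Assume $w>0$, and let $\lambda_*$ be an eigenvalue of largest modulus. Then $\norm{W/\lambda_*-\Theta}\le w$. Define $U(W)=\widehat\Theta(W)$ if $\norm{\widehat\Theta(W)-W/\lambda_*}\le2w$, and $U(W)=W/\lambda_*$ otherwise. The loss of $U$ is at most that of $\widehat\Theta$, and at most $3w$.

Apply Lemma \ref{lem:identity} to $U$, and put $r=\E[\norm{V-I}\mid\Lambda]$. Since $\norm{V-I}\le2\norm{U-\Theta}$, the left side of \eqref{eq:cond} is at least $r/2$, and $\E[\norm{V-I}^2\mid\Lambda]\le6wr$. As $|v_i-1|\le r$, the lemma gives
\[
|\lambda_i-\lambda_j|\le\norm\Lambda\,(2r+w\gamma_{ij}).
\]
Add these inequalities for $i=1$ and $i=p$, and average over $j$. The result is
\[
w\le4r+80w\sqrt{6wr}.
\]
Hence either $r\ge w/8$ or $wr\ge c$. Since $w\le2$, both cases give \eqref{eq:cond}.

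It remains to bound $\E w$. The spread $\lambda_1-\lambda_p$ is a convex function of $Z$ and is unchanged by adding multiples of $I$. Take $B$ diagonal, and condition on a column of $Y$ whose weight has modulus $\norm B$. As $p\ge2$, Jensen's inequality gives $\E(\lambda_1-\lambda_p)\ge p\norm B/n$.

The spread is also at least $\norm{Z-Z_{11}I}$, and hence at least the length of $(Z_{21},\dots,Z_{p1})$. This length is distributed as $|By||g|/n$, with independent standard Gaussian vectors $y\in\mathbb R^n$ and $g\in\mathbb R^{p-1}$. Its mean is at least $c\sqrt p\fro B/n$. Together these bounds give $\E(\lambda_1-\lambda_p)\ge c\rho$. By the Cauchy--Schwarz inequality and \eqref{eq:moments},
\[
\E w\ge\frac{[\E(\lambda_1-\lambda_p)]^2}{\E[(\lambda_1-\lambda_p)\norm Z]}\ge\frac{c\rho^2}{\rho(1+\rho)} .
\]
This proves \eqref{eq:order}.

\subsection{Symmetric shapes: the leading constant}
To prove \eqref{eq:sharp} we may assume that $\rho$ is below a small absolute constant. Use the model \eqref{eq:bayes} with $\delta=\rho^{1/3}$. Put $t=\rho^{2/3}$ and $\zeta=\norm{\Lambda-I}$, so that $\norm{W-\Theta}\le\zeta$.

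Let $U(W)=\widehat\Theta(W)-W$ if this matrix has norm at most $2t$, and $U(W)=0$ otherwise. This time $U$ does not depend on $\Lambda$. We have
\[
\norm{W+U-\Theta}\le\norm{\widehat\Theta-\Theta}+\zeta\mathbf 1\{\zeta>t\},
\]
and the last term has mean at most $\E\zeta^2/t\le C\rho^{4/3}$. With $V$ as in Lemma \ref{lem:identity}, we have $W+U-\Theta=A(\Lambda-I+V)A^T$ and $\norm V\le4t$. Jensen's inequality, applied conditionally on $\Lambda$, gives
\begin{equation}\label{eq:diag}
\E\norm{\widehat\Theta-\Theta}\ge(1-\delta)\,\E\max_i|\lambda_i-1+v_i(\Lambda)|-C\rho^{4/3}.
\end{equation}
We show that all the $v_i(\Lambda)$ are close to a single deterministic number.

First, Lemma \ref{lem:identity} gives $|v_i-v_j|\le2\zeta\gamma_{ij}+8t\zeta$. Put $\bar v=\frac1p\sum_jv_j$. Averaging over $j$, we obtain
\begin{equation}\label{eq:flat}
\max_i|v_i(\Lambda)-\bar v(\Lambda)|\le Ct\zeta/\delta .
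\end{equation}

Second, $\bar v$ varies slowly. For deterministic diagonal $\Lambda$ and $\xi$,
\[
\bar v(e^{2s\xi}\Lambda)=\frac1p\Tr\big(e^{2s\xi}\,\E V(Ae^{s\xi})\big),
\]
where $V$ is the function attached to $\Lambda$. By \eqref{eq:ibp}, the derivative at $s=0$ is
\[
\frac2p\,\E\Tr(\xi V)+\frac1p\,\E\big[\Tr V\,\Tr(\xi\Sigma)\big].
\]
By \eqref{eq:fisher}, its modulus is at most $Ct\sqrt p\,\delta^{-1}\fro\xi$. So, for $\Lambda\succ0$, the function $\bar v$ is $Ct\sqrt p/\delta$-Lipschitz in $\ln\Lambda$.

Let $\Lambda'$ be obtained by clipping the diagonal entries of $\Lambda$ to $[1/2,3/2]$. By the Hoffman--Wielandt inequality, $\bar v(\Lambda')$ is a $Ct\sqrt p/\delta$-Lipschitz function of $Z$ in the Frobenius norm. As a function of $Y$ it is locally Lipschitz, with gradient of length at most $Ct\sqrt p\,\norm{YB}/(\delta n)$. The Gaussian Poincar\'e inequality and \eqref{eq:moments} bound its variance by $C(t\rho/\delta)^2$. Also, $\P(\Lambda'\ne\Lambda)\le C\rho$ and $|\bar v|\le4t$. Hence $v_0=\E\bar v(\Lambda')$ satisfies
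\begin{equation}\label{eq:const}
|v_0|\le4t,\qquad \E|\bar v(\Lambda)-v_0|\le Ct\rho/\delta=C\rho^{4/3}.
\end{equation}

Combining \eqref{eq:diag}, \eqref{eq:flat} and \eqref{eq:const}, we get
\[
\E\norm{\widehat\Theta-\Theta}\ge(1-\delta)\,\E\norm{Z-(1-v_0)I}-C\rho^{4/3}
\ge(1-\delta)(1-4t)\Delta(B)-C\rho^{4/3}.
\]
Since $\Delta(B)\ge\R(B)\ge c\rho$ by \eqref{eq:order}, this proves \eqref{eq:sharp} and Theorem \ref{th:sym}.

For Corollary \ref{cor}, the Gram matrix of the rows of the data is distributed as $nW$, so the minimax error is at most $\R(B)$. Conversely, the data are distributed as $XB^{1/2}O^T$. Draw $O$ from the Haar measure. Given $W$, the data are then uniform among the matrices with Gram matrix $nW$, whatever $\Theta$ is. By Jensen's inequality, replacing an estimator by its conditional mean given $W$ does not increase its risk. This gives the opposite inequality.

\subsection{The nonlinear estimator}
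We prove Theorem \ref{th:skew}. Since $SJ$ is skew-symmetric, $H=\frac1nXS(I+\mathrm iJ)X^T$. The eigenspaces of the Hermitian matrix $\mathrm iJ$ for $\pm1$ are orthogonal, conjugate to each other, and invariant under $S$. Choose an orthonormal basis $f_1,\dots,f_{n/2}$ of the $+1$ eigenspace with $Sf_j=s_{2j}f_j$. Then the $z_j=Yf_j$ are independent standard complex Gaussian vectors, and
\[
\frac n{\tau_k}H=\Theta^{1/2}H_1\Theta^{1/2},\qquad H_1=\frac2{\tau_k}\sum_{j=1}^{n/2}s_{2j}z_jz_j^* .
\]
The condition $\eta_k\le1/2$ implies $\operatorname{rank}S\ge\tau_k^2/\phi_k^2\ge4p$, so $H_1\succ0$ almost surely. As $\Theta$ is real, $\Theta^{-1/2}\widehat\Theta\Theta^{-1/2}=H_1\wedge\bar H_1$. We apply Lemma \ref{lem:min} with $H_2=\bar H_1$. Let $h_1\ge\dots\ge h_p$ be the eigenvalues of $H_1$.

\emph{The lower edge.} Keep only the terms with $j>k/2+p$ in $H_1$. By the Cauchy--Schwarz inequality, their sum has mean at least $(1-\sqrt{2p}\,\phi_k/\tau_k)I$. Their weights satisfy $s_{2j}\le\phi_k/\sqrt{2p}$. Lemma \ref{lem:conc}, applied to the real and imaginary parts, bounds the expected deviation of this sum from its mean by $C\sqrt p\,\phi_k/\tau_k$. The omitted terms are positive semidefinite. Hence $\kappa=\max(0,1-h_p)$ satisfies
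\begin{equation}\label{eq:kappa}
\E\kappa\le C\eta_k .
\end{equation}
On the event $\mathcal E=\{\kappa\le1/2\}$ we have $\nu\le2\kappa$.

\emph{The eigenvalues of $F_1$.} Let $H'$ be the sum of the terms with $j>k/2$. Then $\E H'=I$ and $\E\fro{H'-I}^2=2p^2\phi_k^2/\tau_k^2$. The matrix $H_1-H'$ is positive semidefinite of rank at most $k/2$. So the ordered eigenvalues of $H'$ satisfy $h_i'\le h_i\le h'_{i-k/2}$ for $i>k/2$. On $\mathcal E$ we have $|1-1/h_i|\le\min(1,2|h_i-1|)$. Consequently
\begin{equation}\label{eq:F1}
\E\big[\mathbf 1_{\mathcal E}\fro{F_1}^2\big]\le k/2+8\,\E\fro{H'-I}^2\le16p\,\eta_k^2 .
\end{equation}

\emph{The matrix $T$.} Condition on the eigenvalues of $F_1$, ordered so that $|\lambda_1|\ge\dots\ge|\lambda_p|$. By unitary invariance, the $u_i$ may be taken to be the columns of an independent Haar unitary matrix $Q$. Then $\mu_j=\lambda_j$, $w_j=\bar u_j$, and $T=(t_{ij})\circ(Q^*\bar Q)$.

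Suppose a deterministic matrix $N$ is supported on a $d\times d$ block and has entries of modulus at most $\gamma$. For unit vectors $x,y$, the function $x^*(N\circ Q^*\bar Q)y$ is $2\gamma$-Lipschitz in $Q$. It has mean zero, because it changes sign under $Q\mapsto\mathrm iQ$. Apply Lemma \ref{lem:haar} to its real and imaginary parts, and take a union bound over $1/4$-nets of the unit sphere of $\mathbb C^d$. This gives
\begin{equation}\label{eq:block}
\E\norm{N\circ Q^*\bar Q}^2\le C\gamma^2d/p .
\end{equation}

Split the part of $T$ with $i\le j$ into the groups of columns $2^l\le j<2^{l+1}$. By \eqref{eq:tij}, the bound \eqref{eq:block} applies to the $l$-th group with $d\le2^{l+1}$ and $\gamma=2|\lambda_{2^l}|$. The squared norm of a matrix is at most the sum of the squared norms of its column groups. Treating the part with $i>j$ by rows in the same way, we obtain
\begin{equation}\label{eq:T}
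\E\big[\norm T^2\,\big|\,\lambda_1,\dots,\lambda_p\big]\le\frac Cp\sum_{l:\,2^l\le p}2^l\lambda_{2^l}^2\le\frac Cp\fro{F_1}^2 .
\end{equation}

The event $\mathcal E$ depends only on the eigenvalues. Lemma \ref{lem:min}, together with \eqref{eq:kappa}, \eqref{eq:F1} and \eqref{eq:T}, now gives
\[
\E\min\{1,\norm{H_1\wedge\bar H_1-I}\}\le\P(\mathcal E^c)+100\,\E\big[\mathbf 1_{\mathcal E}(2\kappa+\norm T)\big]\le C\eta_k ,
\]
which is \eqref{eq:rel}.

For $\Theta\preceq I$, replace $\widehat\Theta$ by $0$ whenever $\norm{\widehat\Theta}>2$. The new loss is at most $\min\{3,\norm{\widehat\Theta-\Theta}\}$, so $\R(B)\le C\eta_k$. If $\eta_k>1/2$, this inequality follows from $\R(B)\le1$. Taking $k=0$ and using $\fro S\le\fro B$ completes the proof of \eqref{eq:skewrisk}.

\subsection{Arbitrary skew-symmetric part}
We prove Theorem \ref{th:all}. Assume $\phi=\phi_{4p}>0$, and note that $\phi\le\fro S\le n$. Put $d=p-1$ and $h=c_1\min\{p^{-1/2},\phi/n\}$, where $c_1\in(0,1)$ is a small constant.

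For $\beta\in\{0,h\}^d$, let the rows of $X$ be $y_1,\dots,y_d$ and $\sum_i\beta_iy_i+g$, where $y_1,\dots,y_d,g$ are independent standard Gaussian vectors in $\mathbb R^n$. The corresponding covariance is
\[
\Theta_\beta=\begin{pmatrix}I&\beta\\\beta^T&1+|\beta|^2\end{pmatrix}\preceq4I .
\]
We shall show that the laws of $W$ at neighboring vertices of the cube are within $1/2$ in total variation. Assouad's lemma \cite[Theorem 2.12]{tsybakov} then forces an expected Hamming error of at least $d/4$ in estimating some $\beta$. The Hamming error never exceeds $d$, so the expected Euclidean error is at least $h\sqrt d/4$. Rounding the last column of an estimator of $\Theta_\beta$ to the cube, and rescaling by $4$, gives $\R(B)\ge ch\sqrt d$. This is the assertion of the theorem.

Fix neighbors $\beta$ and $\beta+he_j$, and write $y=y_j$. Let $P$ be the orthogonal projection onto the span of all the vectors $Sy_i$ and $Ky_i$. Let $P'$ project onto the span of these vectors and of $2p$ leading eigenvectors of $S$.

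\emph{The projection of one row.} We claim that, with probability at least $3/4$,
\begin{equation}\label{eq:good}
|P'y|\le C(\sqrt p+n/\phi),\qquad |Sy|\le Cn,\qquad (Sy,y)\le Cn .
\end{equation}
The last two bounds follow from Markov's inequality. For the first, condition on the $y_i$ with $i\ne j$. Let $Q$ project onto the orthogonal complement of all the vectors defining $P'$ other than $Sy$ and $Ky$. Its corank is less than $4p$, and
\[
|P'y|^2=|(I-Q)y|^2+|P''y|^2,
\]
where $P''$ projects onto the span of $QSy$ and $QKy$. The first summand has mean at most $4p$.

Put $M_2=QK$ and $M_1=Q(S-tK)$, with $t$ chosen so that $\Tr(M_1^TM_2)=0$. Then $\Tr M_2=0$, $0\le\Tr M_1\le n$ and $\fro{M_1}\le n$. Moreover,
\begin{equation}\label{eq:M1}
\fro{M_1}^2-\norm{M_1}^2\ge\phi^2 .
\end{equation}
Indeed, compress $M_1$ to the vectors in the range of $Q$ that are orthogonal to a leading right singular vector of $M_1$. The squared Frobenius norm of this compression is at most the left side of \eqref{eq:M1}. Its symmetric part is a compression of $S$ to a subspace of codimension at most $4p$, so Cauchy interlacing gives \eqref{eq:M1}.

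Suppose $M_2\ne0$. Put $a=M_1y$, $b=M_2y$ and $\Gamma=|a|^2|b|^2-(a,b)^2$. The Gaussian moment formula gives
\[
\E\Gamma=\fro{M_1}^2\fro{M_2}^2-\fro{M_1^TM_2}^2+2\fro{M_2M_1^T}^2-\Tr\big((M_2M_1^T)^2\big)\ge\phi^2\fro{M_2}^2,
\]
where we used \eqref{eq:M1}. In particular, $\Gamma>0$ almost surely, and
\[
|P''y|^2=\frac{|(y,a)b-(y,b)a|^2}{\Gamma}.
\]
The $L^4$ norms of $(y,a)$ and $|a|$ are at most $Cn$. Those of $(y,b)$ and $|b|$ are at most $C\fro{M_2}$. So the numerator has mean at most $Cn^2\fro{M_2}^2$. Markov's inequality and Lemma \ref{lem:poly}(a) give $|P''y|\le Cn/\phi$ with probability at least $0.9$. If $M_2=0$, the same two inequalities apply to $|P''y|^2=(y,a)^2/|a|^2$. This proves \eqref{eq:good}.

\emph{Comparing the two laws.} Condition on $y_1,\dots,y_d$ satisfying \eqref{eq:good}. Let $x$ be the last row of $X$ minus $\sum_i\beta_iy_i$. Then $x=g$ at one vertex and $x=g+hy$ at the other. Since $(Kz,z)=0$ for all $z$, the matrix $W$ is the same function of the pair $(Px,(Sx,x))$ at both vertices.

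Put $u=y-P'y$. Replacing $g+hy$ by $g+hu$ changes the law by at most $h|P'y|\le Cc_1$. As $Pu=0$, it remains to compare, conditionally on $Pg$, the polynomials
\[
f=(Sg,g),\qquad \tilde f=f+2h(Su,g)+h^2(Su,u).
\]
Since $\operatorname{rank}P\le2p$, the conditional standard deviation of $f$ is at least $\fro{(I-P)S(I-P)}\ge\phi_{2p}$.

The vector $u$ is orthogonal to the $2p$ leading eigenvectors of $S$, and $s_{2p+1}\le\phi_{2p}$. Therefore
\[
|Su|\le|Sy|+\phi_{2p}|P'y|,\qquad (Su,u)\le2(Sy,y)+2\phi_{2p}|P'y|^2 .
\]
By \eqref{eq:good} and the choice of $h$, we get $\norm{f-\tilde f}_{L^2(g)}\le Cc_1\phi_{2p}$. Apply Lemma \ref{lem:poly}(c) conditionally on $Pg$, and average using Jensen's inequality. The laws of $(Pg,f)$ and $(Pg,\tilde f)$ are then within $Cc_1^{1/3}$ of each other.

For small enough $c_1$, the two conditional laws of $W$ are thus within $1/4$ whenever \eqref{eq:good} holds. Since \eqref{eq:good} fails with probability at most $1/4$, the unconditional laws are within $1/2$. This completes the proof of Theorem \ref{th:all}.

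\end{document}
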